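\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of high probability fast rates\\ for exp-concave losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Mehta's theorem that a bounded exp-concave loss in $d$ dimensions can be learned from $n$ examples to excess risk $O(d\log(1/\delta)/n)$ with probability $1-\delta$. The proof analyzes a single exponential weights distribution. It uses exp-concavity at one midpoint, the Cauchy--Schwarz inequality, and a change of variables, and it relies on no earlier risk bound. It yields the stronger rate $O((d+\log(1/\delta))/n)$, with no smoothness or Lipschitz assumption. One of its steps also gives a short analysis of Mehta's confidence boosting algorithm under a general Bernstein condition.
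\end{abstract}

\section{Introduction}

A statistical learner receives independent examples $Z_1,\dots,Z_n$ from an unknown distribution $P$ and must choose an action in a set $\F$ whose expected loss is nearly minimal. When $\F\subset\reals^d$ is convex and the loss is bounded and exp-concave, the best excess risk one can hope for in general is of order $d/n$ \citep{mahdavi2015}. \citet{koren2015} and \citet{gonen2018} reached this rate in expectation, for smooth losses and for generalized linear losses respectively. \citet[Corollary 1]{mehta2017} then proved that, in both settings, excess risk $O(d\log(1/\delta)/n)$ is achievable with probability $1-\delta$.

Mehta's proof has three layers. The in-expectation bounds come from algorithmic stability. A Bernstein condition is derived from exp-concavity through two theorems of \citet{vanerven2015}. Finally, the base learner is run on several subsamples, and an approximate Bernstein condition is used to select among the outputs.

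This note replaces all three layers by a direct calculation. The learner weights each action exponentially in its empirical loss and returns the weighted mean $\hat f$. If $u$ denotes the excess risk times $n/(32/\eta+16B)$, where $\eta$ is the exp-concavity parameter and $B$ is the diameter of the loss, the calculation reads
\[
\E\, e^{u(\hat f)}\;\le\;\frac{\int_\F e^{-u}}{\int_\F e^{-6u}}\;\le\;6^d .
\]
The first inequality only requires comparing two fixed actions at a time. The second holds for every convex function with minimum zero. Markov's inequality finishes the proof.

Section~\ref{sec:history} reviews earlier proofs and the ideas we borrow, and Section~\ref{sec:setting} states the result to be proved. The proof is in Section~\ref{sec:main}. Section~\ref{sec:boost}, on which that proof does not depend, recovers the guarantee for Mehta's own algorithm.

\section{A history of the $d/n$ rate}
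\label{sec:history}

The online algorithms of \citet{hazan2007} give expected excess risk $O(d\log(n)/n)$, and \citet{mahdavi2015} obtained this rate with high probability. After the results described above removed the logarithm, \citet{puchkin2023} proved the rate $(d+\log(1/\delta))/n$ for empirical risk minimization (ERM). They assume strong convexity and Lipschitz continuity in a common data-dependent seminorm, which covers generalized linear losses. Their proof combines symmetrization, peeling, chaining and Talagrand's inequality. They leave open whether $\log n$ can be removed for losses that are only bounded, Lipschitz and exp-concave. Table~\ref{tab:bounds} compares these results.

\begin{table}[t]
\small\centering
\begin{tabular}{llll}
\toprule
Source & Algorithm & Further assumption & Excess risk\\
\midrule
\citet{mehta2017} & ERM & Lipschitz & $(d\log n+\log\frac1\delta)/n$\\[2pt]
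\citet{mehta2017} & boosted ERM & (S) or (G) below & $d\log(\frac1\delta)/n$\\[2pt]
\citet{puchkin2023} & ERM & seminorm condition & $(d+\log\frac1\delta)/n$\\[2pt]
Theorem~\ref{thm:main} & exponential weights & none & $(d+\log\frac1\delta)/n$\\
\bottomrule
\end{tabular}
\caption{\label{tab:bounds}Rates holding with probability $1-\delta$ for a bounded exp-concave loss on a bounded convex set. Parameters other than $d$, $n$ and $\delta$ are suppressed.}
\end{table}

Our proof descends from a different line of work. The localized PAC-Bayesian bounds of \citet{zhang2006} and \citet{catoni2007} remove logarithmic factors by comparing integrals of the exponentiated risk at two temperatures. The closest work to ours is that of \citet{audibert2010}. They use a uniform prior on a convex set, pairwise loss differences, and such a ratio of integrals to obtain the rate $(d+\log(1/\delta))/n$ for linear prediction with the squared loss and other strongly convex losses. We take the estimator and the localization strategy from these works. What we add is the observation that bounded exp-concavity alone supplies everything the strategy needs, and a derivation short enough to dispense with a general PAC-Bayesian theorem.

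The other ingredients also have precedents. Bounding a variance by the convexity gap at a midpoint is a classical device \citep[see][]{bartlett2006}, and \citet{vijaykumar2021} showed that for bounded exp-concave losses the convexity gap dominates a squared loss difference. Shrinking a convex set toward an optimum is the volume argument of \citet{blum1999} and \citet{hazan2007}; see also \citet{kalai2006}. The regret bounds shrink by a factor of about $n$, which costs $d\log n$. We shrink by a factor of $6$.

\section{The setting and the target bounds}
\label{sec:setting}

Let $\F\subset\reals^d$ be convex and let $\ell\colon\F\times\Z\to\reals$ be a measurable loss, written $\ell_f(z)$. For every $z$ we assume that $f\mapsto e^{-\eta\ell_f(z)}$ is concave, and that the loss has \emph{diameter} $B$, meaning $|\ell_f(z)-\ell_g(z)|\le B$ for all $f,g\in\F$. As in \citet{mehta2017}, the risk has a minimizer $f^*\in\F$. The excess risk
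\[
r(f)=\E_{Z\sim P}\bigl[\ell_f(Z)-\ell_{f^*}(Z)\bigr]
\]
is nonnegative and vanishes at $f^*$. It is convex, because exp-concave functions are convex.

Mehta's theorem adds one of the following two assumptions.
\begin{itemize}
\item[(S)] The loss is $\beta$-smooth in $f$ with $\beta\ge1$, and there is a $1$-strongly convex function $\Gamma\colon\F\to\reals$ of diameter $R$.
\item[(G)] The loss is $\ell_f(x,y)=\phi_y(\langle f,x\rangle)$, where each $\phi_y$ is $\alpha$-strongly convex and $L$-Lipschitz on an interval containing the predictions, and $\eta=\alpha/L^2$.
\end{itemize}
For $\delta\le1/2$, it provides a learner whose excess risk, with probability at least $1-\delta$, is
\begin{equation}\label{eq:target}
O\left(\frac{\log\frac1\delta}{n}\Bigl(\frac{d\beta}{\eta}+dB+R\Bigr)\right)\ \text{under (S)},
\qquad
O\left(\frac{\log\frac1\delta}{n}\Bigl(\frac{d}{\eta}+B\Bigr)\right)\ \text{under (G)}.
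\end{equation}

\section{A high probability bound for exponential weights}
\label{sec:main}

We need two facts about a fixed pair of actions. The first is exp-concavity applied at their midpoint; the short computation is in the appendix.

\begin{lemma}[Variance]\label{lem:variance}
Let $V=4/\eta+2B$. For all $f,g\in\F$,
\[
\E\bigl[(\ell_g(Z)-\ell_f(Z))^2\bigr]\le V\bigl(r(f)+r(g)\bigr).
\]
\end{lemma}

The second is the usual passage from a second moment to an exponential moment.

\begin{lemma}[Exponential moment]\label{lem:mgf}
Let $X_1,\dots,X_m$ be independent copies of a random variable $X$ with $|X|\le2V$, $\E X=b-a$ and $\E X^2\le V(a+b)$, where $V>0$. Then
\[
\E\exp\Bigl(\frac1{2V}\sum_{i=1}^mX_i\Bigr)\le\exp\Bigl(\frac{m(3b-a)}{4V}\Bigr).
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{X/(2V)}\le1+\frac{b-a}{2V}+\frac{a+b}{4V}\le e^{(3b-a)/(4V)}$. Take the $m$-th power.
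\end{proof}

\paragraph{The estimator.}
Suppose that $\F$ is bounded. Passing to its affine hull can only lower $d$, so we may assume that $\F$ has positive volume. All integrals are over $\F$ with respect to Lebesgue measure. With $V=4/\eta+2B$, define
\begin{equation}\label{eq:estimator}
S(f)=\frac1{2V}\sum_{i=1}^n\ell_f(Z_i),
\qquad
\rho(f)=\frac{e^{-S(f)}}{\int e^{-S}},
\qquad
\hat f=\int f\,\rho(f)\dd f .
\end{equation}
The density $\rho$ is well defined because $S$ is bounded on $\F$, and $\hat f\in\F$ because $\F$ is convex.

\paragraph{Analysis.}
Put $u=nr/(8V)$ and $I=\int e^{-6u}$. Fix $f,g\in\F$. By Lemma~\ref{lem:variance} and $B\le 2V$, we may apply Lemma~\ref{lem:mgf} to $X=\ell_g(Z)-\ell_f(Z)$ with $a=r(f)$ and $b=r(g)$. This gives
\begin{equation}\label{eq:pair}
\E\,e^{S(g)-S(f)}\le e^{6u(g)-2u(f)} .
\end{equation}

The Cauchy--Schwarz inequality controls the normalizing constant of $\rho$, in the form $I^2\le\int e^{-S}\cdot\int e^{S-12u}$. Together with Tonelli's theorem and \eqref{eq:pair}, it shows that for every $f\in\F$,
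\begin{equation}\label{eq:density}
\E\rho(f)
\le\frac1{I^2}\int\E\bigl[e^{S(g)-S(f)}\bigr]\,e^{-12u(g)}\dd g
\le\frac{e^{-2u(f)}}{I}.
\end{equation}

The map $T(f)=\frac56f^*+\frac16f$ sends $\F$ into itself and multiplies volumes by $6^{-d}$. Since $u$ is convex and $u(f^*)=0$, we have $6u(T(f))\le u(f)$. Restricting the integral $I$ to $T(\F)$ therefore gives
\begin{equation}\label{eq:volume}
I\ge6^{-d}\int e^{-6u(T(f))}\dd f\ge6^{-d}\int e^{-u}.
\end{equation}

Now apply Jensen's inequality to the convex function $e^u$, followed by \eqref{eq:density} and \eqref{eq:volume}:
\begin{equation}\label{eq:moment}
\E\,e^{u(\hat f)}\le\int e^{u(f)}\,\E\rho(f)\dd f\le\frac1I\int e^{-u}\le6^d .
\end{equation}
By Markov's inequality, $u(\hat f)\le\log(6^d/\delta)$ with probability at least $1-\delta$. We have proved the following.

\begin{theorem}\label{thm:main}
Let $\F\subset\reals^d$ be bounded and convex, and let the loss be $\eta$-exp-concave with diameter $B$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the estimator \eqref{eq:estimator} satisfies
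\[
r(\hat f)\le\Bigl(\frac{32}{\eta}+16B\Bigr)\frac{d\log6+\log\frac1\delta}{n}.
\]
\end{theorem}

Assumption (S) forces $\F$ to be bounded. Under (G), the loss has diameter at most $4/\eta$, and $\F$ is bounded once the directions that do not affect the loss are projected out. These facts are checked in the appendix, and they give Mehta's theorem.

\begin{corollary}\label{cor:main}
Under (S), the bound of Theorem~\ref{thm:main} holds. Under (G), the estimator \eqref{eq:estimator}, computed on the projected set with $B=4/\eta$, has excess risk at most
\[
\frac{96}{\eta}\cdot\frac{d\log6+\log\frac1\delta}{n}
\]
with probability at least $1-\delta$. In particular, both bounds in \eqref{eq:target} are attained.
\end{corollary}

\paragraph{Remarks.}
The estimator is deterministic, takes values in $\F$, and does not depend on $\delta$. It does need an upper bound on $4/\eta+2B$. The parameters $\beta$ and $R$ have disappeared from the bound, and the product $d\log(1/\delta)$ has become a sum.

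The second expression in \eqref{eq:moment} equals $\E e^{u(\tilde f)}$ for a single draw $\tilde f\sim\rho$. Theorem~\ref{thm:main} thus holds for $\tilde f$ too, with the probability taken over the sample and the draw. An error of $\varepsilon$ in total variation when sampling adds at most $\varepsilon$ to the failure probability. As $\rho$ is log-concave, the samplers of \citet{lovasz2007} can be used under their oracle assumptions.

\section{Confidence boosting from the same inequality}
\label{sec:boost}

Mehta obtains \eqref{eq:target} from a guarantee for a meta-algorithm, \textsc{ConfidenceBoost}, that applies beyond exp-concave losses \citep[Theorem 2]{mehta2017}. Lemma~\ref{lem:mgf} shortens this argument as well.

In this section $\F$ is any set, the loss has diameter $B$, and exp-concavity is replaced by the \emph{$(C,q)$-Bernstein condition}: for some $C>0$ and $q\in(0,1]$,
\[
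\E\bigl[(\ell_f(Z)-\ell_{f^*}(Z))^2\bigr]\le C\,r(f)^q\qquad\text{for all }f\in\F .
\]
We are given a base learner with values in $\F$ whose expected excess risk on $m$ examples is at most $\psi(m)$. Let $K=\lceil\log(2/\delta)\rceil$ and, as Mehta does, take $n$ to be a multiple of $2K$. \textsc{ConfidenceBoost} splits the first half of the sample into $K$ equal blocks and runs the base learner on each, producing $f_1,\dots,f_K$. It returns the candidate $\hat f$ with the least total loss on the second half.

\paragraph{Analysis.}
Set
\[
C'=C+\frac{B^{2-q}}3,\qquad
t=\Bigl(\frac{4C'\log(2K/\delta)}{n}\Bigr)^{1/(2-q)},\qquad
V=2C't^{q-1}.
\]
We claim that $r(\hat f)\le3\min_jr(f_j)+6t$ with probability at least $1-\delta/2$. Since $r\le B$, we may assume $t\le B$, and then $B\le2V$. We linearize the Bernstein condition, a standard step \citep[see][]{koolen2016}, using $x^q\le t^{q-1}(x+t)$ for $x\ge0$:
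\[
\E\bigl[(\ell_g(Z)-\ell_f(Z))^2\bigr]\le2C\bigl(r(f)^q+r(g)^q\bigr)\le V\bigl(r(f)+r(g)+2t\bigr).
\]
So Lemma~\ref{lem:mgf} applies with $a=r(f)+t$, $b=r(g)+t$ and $m=n/2$. Condition on the first half of the sample and let $g$ be the candidate of least risk. Let $S$ be the total loss on the second half divided by $2V$, and let $u=nr/(8V)$. Since $S(\hat f)\le S(g)$,
\[
\E\,e^{u(\hat f)}\le\sum_{j=1}^Ke^{u(f_j)}\,\E\,e^{S(g)-S(f_j)}\le K\exp\Bigl(\frac{n(3r(g)+2t)}{8V}\Bigr).
\]
The claim follows from Markov's inequality, because $8V\log(2K/\delta)/n=4t$.

It remains to bound $\min_jr(f_j)$, and this step is unchanged from Mehta's proof. The candidates are independent, and each has excess risk above $e\,\psi(n/(2K))$ with probability at most $1/e$. All of them do so with probability at most $e^{-K}\le\delta/2$. A union bound gives the following.

\begin{theorem}\label{thm:boost}
Under the assumptions of this section, with probability at least $1-\delta$ the output of \textsc{ConfidenceBoost} satisfies
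\[
r(\hat f)\le3e\,\psi\Bigl(\frac n{2K}\Bigr)+6\left(\frac{4\bigl(C+B^{2-q}/3\bigr)\log(2K/\delta)}{n}\right)^{1/(2-q)}.
\]
\end{theorem}

For $\delta\le1/2$ this gives Mehta's Theorem 2 up to an absolute constant, and it removes the factor $4^{1/q}$ that multiplies $\psi$ there.\footnote{We do not match the printed numerical constants. The deviation term there is written with Bernstein constant $C$ and failure probability $\delta$, whereas the accompanying derivation supplies $4C$ and $\delta/2$.} For exp-concave losses, Lemma~\ref{lem:variance} with $g=f^*$ gives $q=1$ and $C=4/\eta+2B$. One may take $\psi(m)=(24\beta d/\eta+100Bd+R)/m$ for ERM penalized by $\Gamma/m$ under (S) \citep{koren2015}, and $\psi(m)=2d/(\eta m)$ for ERM under (G) \citep{gonen2018}. This recovers \eqref{eq:target} for boosted ERM too. Those two published bounds are used nowhere else in this note.

\section{Discussion and Open Problems}

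In the proof of Theorem~\ref{thm:main}, exp-concavity serves only to compare two fixed actions and to make the risk convex. The dimension enters only through the Jacobian in \eqref{eq:volume}. No step asks for uniform control of the empirical risk over $\F$, which is why neither a norm nor a modulus of continuity appears.

The theorem removes $\log n$ for all bounded exp-concave losses on bounded convex sets, but it does so for exponential weights. It does not settle the corresponding question about ERM, raised by \citet{mehta2017} and answered by \citet{puchkin2023} under their seminorm condition. It would also be interesting to know whether an equally short argument can remove the product $dB$ from Theorem~\ref{thm:main}, leaving $B$ to multiply only $\log(1/\delta)$.

\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2010)]{audibert2010}
J.-Y. Audibert and O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072, 2010.

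\bibitem[Bartlett et~al.(2006)]{bartlett2006}
P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101, 2006.

\bibitem[Blum and Kalai(1999)]{blum1999}
A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

\bibitem[Catoni(2007)]{catoni2007}
O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007. arXiv:0712.0248.

\bibitem[van Erven et~al.(2015)]{vanerven2015}
T. van Erven, P. D. Gr\"unwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Gonen and Shalev-Shwartz(2018)]{gonen2018}
A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1601.04011.

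\bibitem[Hazan et~al.(2007)]{hazan2007}
E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Kalai and Vempala(2006)]{kalai2006}
A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 31, 2006.

\bibitem[Koolen et~al.(2016)]{koolen2016}
W. M. Koolen, P. Gr\"unwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Koren and Levy(2015)]{koren2015}
T. Koren and K. Y. Levy. Fast rates for exp-concave empirical risk minimization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007}
L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

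\bibitem[Mahdavi et~al.(2015)]{mahdavi2015}
M. Mahdavi, L. Zhang, and R. Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Mehta(2017)]{mehta2017}
N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{Artificial Intelligence and Statistics}, 2017. Statement numbers refer to arXiv:1605.01288.

\bibitem[Puchkin and Zhivotovskiy(2023)]{puchkin2023}
N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In \emph{Conference on Learning Theory}, 2023. arXiv:2302.10726.

\bibitem[Vijaykumar(2021)]{vijaykumar2021}
S. Vijaykumar. Localization, convexity, and star aggregation. arXiv:2105.08866, 2021.

\bibitem[Zhang(2006)]{zhang2006}
T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52, 2006.

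\end{thebibliography}

\appendix

\section{Proofs for Exponential Weights (Section~\ref{sec:main})}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $h=(f+g)/2$ and $X=\ell_g-\ell_f$. At every outcome, exp-concavity gives
\[
e^{-\eta\ell_h}\ge\tfrac12\bigl(e^{-\eta\ell_f}+e^{-\eta\ell_g}\bigr)=e^{-\eta(\ell_f+\ell_g)/2}\cosh(\eta X/2).
\]
For $s\ge0$ we have $\tanh s=1-2/(e^{2s}+1)\ge s/(1+s)$, since $e^{2s}\ge1+2s$. Integrating over $[0,|x|]$ gives $\log\cosh x\ge x^2/(2+2|x|)$. As $|X|\le B$, it follows that
\[
\ell_f+\ell_g-2\ell_h\ge\frac2\eta\log\cosh\frac{\eta X}2\ge\frac{X^2}{4/\eta+2B}.
\]
The left side has expectation $r(f)+r(g)-2r(h)\le r(f)+r(g)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Under (S), all $f,g\in\F$ satisfy $\frac14\|f-g\|_2^2\le\Gamma(f)+\Gamma(g)-2\Gamma(\frac{f+g}2)\le2R$. So $\F$ is bounded and Theorem~\ref{thm:main} applies.

Under (G), fix an outcome $(x,y)$ and two predictions $a=\langle f,x\rangle$ and $b=\langle g,x\rangle$. Then
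\[
\tfrac\alpha4(a-b)^2\le\phi_y(a)+\phi_y(b)-2\phi_y\bigl(\tfrac{a+b}2\bigr)\le L|a-b|.
\]
Hence $|\langle f-g,x\rangle|\le4L/\alpha$, and the loss has diameter at most $4L^2/\alpha=4/\eta$. Let $U$ be the span of all inputs $x$ occurring in $\Z$. The loss depends on $f$ only through its orthogonal projection onto $U$. The projection of $\F$ is convex, and it is bounded by the last inequality applied to a basis of $U$ consisting of inputs. Apply Theorem~\ref{thm:main} to this set with $B=4/\eta$, and return any point of $\F$ that projects to the resulting estimate.

Finally, $d\log6+\log(1/\delta)\le4d\log(1/\delta)$ for $\delta\le1/2$. Together with $\beta\ge1$, this gives \eqref{eq:target}.
\end{proof}

\end{document}
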